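\documentclass[aps,preprint]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Et}{\mathsf{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}
\title{Thermodynamic homogeneity of the Sherrington-Kirkpatrick model under
general couplings of real replicas: a sharp threshold at $\sqrt{N\ln N}$
replicas}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study $\nu$ real replicas of the Gaussian Sherrington-Kirkpatrick model on
$N$ sites, at any fixed positive temperature, when $\nu$ grows with $N$. The
replicas interact through an arbitrary on-site term and through a function of
their overlap matrix that is Lipschitz in the trace norm. We prove that the
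free energy per spin is given by the hierarchical Parisi formula, uniformly
over these interactions, if and only if $\nu=o(\sqrt{N\ln N})$. At the
threshold, specially constructed interactions let the overlap matrix store a
low-energy configuration of the sample. If instead the overlap matrix is
prescribed independently of the disorder, up to a small tolerance, the formula
holds for the averaged free energy for all $\nu=o(N)$. No condition on the
spectrum of this matrix is needed, and this range is optimal as well.
\end{abstract}
\maketitle

\section{Introduction}
\label{sec:intro}

The free energy of the Sherrington-Kirkpatrick (SK) model~\cite{SK} is given by
the hierarchical solution of Parisi~\cite{Parisi}, as proved by
Guerra~\cite{Guerra} and Talagrand~\cite{Talagrand}. Much of the physical
content of this solution is extracted with real replicas, that is, with
interacting copies of the spins that share one realization of the
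disorder~\cite{FPV}. Jani\v{s}~\cite{Janis} proposed to base the solution
itself on them. His guiding principle is thermodynamic homogeneity: densities
should not depend on the size and shape of a large system, whether its phase
space is enlarged by adding sites or by replicating spins. He tests the
principle by switching on an interaction between $\nu$ replicas.

In that construction the number of sites $N$ is sent to infinity first, and
only then is $\nu$ varied. The replicated system is, however, an array of
$N\times\nu$ spins, and homogeneity is a statement about both of its sides. One
would like to know how many interacting replicas a sample of $N$ sites can
carry before its thermodynamics departs from that of an infinite sample.

For fixed $\nu$, Panchenko~\cite{Panchenko} proved a Parisi formula with
matrix-valued order parameters. Rates of convergence were obtained recently by
Aronow and Lopatto~\cite{AL} for one replica and by Ho~\cite{Ho} for vector
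spins, the latter with a constant that depends on $\nu$ and on the single-site
measure. A growing number of components has been treated in Bayes-optimal
matrix factorization, where replica symmetry is not broken. There Barbier, Ko
and Rahman~\cite{BKR} reach rank $o(\sqrt{\ln N})$, and they note that a formula
of growing dimension follows from earlier work up to rank $o(N^{1/20})$.

In this paper we answer the question for a general class of interactions, at
every positive temperature. We admit an arbitrary on-site interaction, together
with a function of the overlap matrix that is Lipschitz in the trace norm.
Homogeneity holds uniformly over this class if and only if
$\nu=o(\sqrt{N\ln N})$. The example that breaks it at the threshold is
constructed for the purpose and uses both kinds of interaction. When the overlap
matrix is prescribed in advance, up to a small tolerance, the threshold for the
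averaged free energy moves to $\nu=o(N)$.

The main difficulty is that the overlap matrix of real replicas is not bounded.
A common overlap produces an eigenvalue of order $\nu$, and an ultrametric
matrix can have eigenvalues on all scales between $1$ and $\nu$. We separate
these scales and solve them successively, each with its own hierarchy of order
parameters. On a single scale we use Guerra's interpolation and the cavity
scheme of Aizenman, Sims and Starr~\cite{ASS}. Two further ideas are borrowed.
Fluctuations are controlled at the maximum of a penalized free energy, as in the
work of Mourrat~\cite{Mourrat}. Weak Gaussian fields suppress conditional
covariances, as in the work of Eldan~\cite{Eldan}; related estimates are used in
Refs.~\cite{AL,Ho}. Panchenko's theorem serves only to identify the limit
$N\to\infty$ at fixed $\nu$.

\section{Thermodynamic homogeneity with a growing number of replicas}
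\label{sec:homogeneity}

\subsection{Replicated free energy}

We write $\langle A,B\rangle=\Tr A^TB$, and $\|\cdot\|$, $\|\cdot\|_1$,
$\|\cdot\|_\op$ for the Frobenius, trace and operator norms. The order $\preceq$
is that of quadratic forms. The inverse temperature $\beta>0$ is fixed
throughout. For a real matrix $X$ with rows $X_1,\dots,X_n$ we set
\begin{equation}
H_n(X)=\sum_{i,j=1}^nJ_{ij}\,X_i\cdot X_j,\qquad
J_{ij}=\frac{\beta g_{ij}}{\sqrt{2n}},\qquad Q(X)=\frac1nX^TX,
\end{equation}
where the $g_{ij}$ are independent standard Gaussian variables. A configuration
of $\nu$ real replicas is a matrix $S\in\{\pm1\}^{N\times\nu}$. Then $H_N(S)$ is
the sum of the SK exponents of its columns. The overlap matrix $Q(S)$ belongs to
the set $\mathcal Q_\nu$ of positive semidefinite matrices with unit diagonal.

An on-site interaction, including any uniform magnetic field, is described by a
nonrandom probability measure $P$ on $\{\pm1\}^\nu$. A collective interaction is
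a function $G$ on $\mathcal Q_\nu$. We call it $K$-Lipschitz if
$|G(Q)-G(Q')|\le K\|Q-Q'\|_1$. Omitting the factor $-1/\beta$, we define the
free energy per spin as
\begin{equation}\label{eq:F}
F_N(G)=\frac1{N\nu}\ln\sum_SP^{\otimes N}(S)\,e^{H_N(S)+NG(Q(S))}.
\end{equation}
The interaction $\sum_i\sum_{a<b}\mu^{ab}S_i^aS_i^b$ of Ref.~\cite{Janis} can be
absorbed in $P$. It can also be written as a linear $G$ with
$K=\beta\|\mu\|_\op/2$. For $Q\in\mathcal Q_\nu$ we denote by $F_N(Q,\delta)$ the
expression \eqref{eq:F} with $G=0$ and the sum restricted to
$\|Q(S)-Q\|_1\le\delta\nu$. We put $\ln0=-\infty$.

To write the hierarchical solution, take $0<m_1<\dots<m_L<1$, matrices
$0=q_0\preceq\dots\preceq q_L=Q$, a symmetric matrix $\lambda$, and independent
centered Gaussian vectors $z_l$ with covariances $q_l-q_{l-1}$. Let $\E_l$
average over $z_l$, and put
\[
\Psi_L=\ln\sum_sP(s)\,e^{\beta\sum_lz_l\cdot s+s^T\lambda s},\qquad
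\Psi_{l-1}=\frac1{m_l}\ln\E_le^{m_l\Psi_l}.
\]
For $Q$ in the convex hull of $\{ss^T:P(s)>0\}$ define
\begin{equation}\label{eq:parisi}
\cP(Q)=\frac1\nu\inf_{L,m,q,\lambda}\Big\{\Psi_0-\langle\lambda,Q\rangle
-\frac{\beta^2}4\sum_{l=1}^Lm_l\big(\|q_l\|^2-\|q_{l-1}\|^2\big)\Big\},
\end{equation}
and let $\cP(Q)=-\infty$ otherwise. For fixed $\nu$, $P$, $Q$ and $\delta>0$,
Panchenko proved
\begin{subequations}\label{eq:pan}
\begin{align}
\liminf_{M\to\infty}\E F_M(Q,\delta)&\ge\cP(Q),\label{eq:panlow}\\
\limsup_{M\to\infty}\E F_M(Q,\delta)&\le
\sup_{\|Q'-Q\|_1\le\delta\nu}\cP(Q').\label{eq:panup}
\end{align}
\end{subequations}
The first bound is Theorem~2 of Ref.~\cite{Panchenko}. The second is Lemma~2
there, combined with the finite covering used in Lemma~3. The free energy of the
infinite system is therefore
\[
F_\infty(G)=\sup_{Q\in\mathcal Q_\nu}\{\cP(Q)+G(Q)/\nu\}.
\]

\subsection{Limits of homogeneity}

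\begin{theorem}\label{thm:global}
\textup{(a)} If $\nu=\nu_N=o(\sqrt{N\ln N})$, then for every $K<\infty$
\[
\lim_{N\to\infty}\ \sup_P\ \E\sup_{G\ K\text{-Lipschitz}}
|F_N(G)-F_\infty(G)|=0 .
\]
\textup{(b)} For every $\varepsilon>0$ there are $K,c,N_0>0$ with the following
property. If $N\ge N_0$ and $\nu\ge\varepsilon\sqrt{N\ln N}$, there exist $P$
and a nonrandom $K$-Lipschitz $G$ such that
\[
\E F_N(G)\ge F_\infty(G)+c .
\]
\end{theorem}

In part (a) the supremum over $G$ is inside the average. A typical sample is
thus homogeneous under all such interactions at once, even under those chosen
after the disorder is known.

\begin{theorem}\label{thm:fixed}
For every $\delta>0$ there is $\varepsilon\in(0,\delta)$, depending only on
$\delta$ and $\beta$, such that for all $\nu$, $P$, all nonrandom
$Q\in\mathcal Q_\nu$ and all $N,M\ge\nu/\varepsilon$,
\begin{equation}\label{eq:NM}
\E F_N(Q,\varepsilon)\le\E F_M(Q,\delta)+\delta .
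\end{equation}
Consequently, for $N\ge\nu/\varepsilon$,
\begin{equation}\label{eq:fixed}
\E F_N(Q,\delta)\ge\cP(Q)-\delta,\qquad
\E F_N(Q,\varepsilon)\le\sup_{\|Q'-Q\|_1\le\delta\nu}\cP(Q')+\delta .
\end{equation}
Conversely, for every $\alpha>0$ there is $\delta>0$ such that, whenever
$\nu\ge\max(2,\alpha N)$, the first inequality in \eqref{eq:fixed} fails for
some $P$ and $Q$.
\end{theorem}

We prove Theorem~\ref{thm:fixed} in Sec.~\ref{sec:hier} and
Theorem~\ref{thm:global} in Sec.~\ref{sec:global}.

\subsection{Elementary estimates}

The function $H_n$ is additive over columns and invariant under $X\to XU$ for
orthogonal $U$. Its covariance is
$\E H_n(X)H_n(X')=\frac12\beta^2n\|X^TX'/n\|^2$, and
\begin{equation}\label{eq:lip}
|H_n(X)-H_n(X')|\le\|J\|_\op\|X-X'\|(\|X\|+\|X'\|),\qquad
\E\|J\|_\op\le\sqrt2\beta .
\end{equation}
Let each of $Y_1,\dots,Y_T$ have the form $\ln\sum_XW(X)e^{H_n(X)}$. The sums
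are finite and nonempty, the weights are positive and nonrandom, and
$\|Q(X)\|\le\Theta$ in every term. Gaussian concentration gives
\begin{equation}\label{eq:conc}
\ln\E e^{x(Y_i-\E Y_i)}\le\tfrac14x^2\beta^2n\Theta^2,\qquad
\E\max_i|Y_i-\E Y_i|\le\beta\Theta\sqrt{n\ln2T}.
\end{equation}
Finally, let $X$ have $n$ rows and at most $n$ columns, and let $Q\succeq0$.
Write $X=\sqrt n\,UQ(X)^{1/2}$ with $U^TU=I$, and put
$\tilde X=\sqrt n\,UQ^{1/2}$. The Powers-St{\o}rmer inequality~\cite{PS},
$\|A^{1/2}-B^{1/2}\|^2\le\|A-B\|_1$ for $A,B\succeq0$, yields
\begin{equation}\label{eq:correct}
Q(\tilde X)=Q,\qquad\|X-\tilde X\|^2\le n\|Q(X)-Q\|_1 .
\end{equation}

\section{Hierarchical construction at prescribed overlaps}
\label{sec:hier}

We build the system from blocks of $k$ sites, all with exactly the same overlap
matrix. We first treat a single spectral scale. In Secs.~\ref{sec:hfe} and
\ref{sec:cavity}, $Q$ is a positive definite $r\times r$ matrix with
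$\|Q\|_\op\le\rho$, where $\rho\ge1$. The set $\cX$ is a finite nonempty set of
$k\times r$ matrices with $Q(X)=Q$. In particular $r\le k$. A configuration
$S\in\cX^b$ of $b$ blocks has $n=bk$ rows. For $u:\cX^b\to\mathbb R$ we put
\[
\cF_b[u]=\E\ln\sum_{S\in\cX^b}e^{H_n(S)+u(S)},\qquad\cF_0[u]=u .
\]
In these two subsections $C$ denotes constants that depend only on $\beta$ and
$\rho$.

\subsection{Hierarchical free energy}
\label{sec:hfe}

Fix $L\ge4$, and let $w=1/(L+1)$ and $m_l=lw$ for $1\le l\le L+1$. Let
$\omega_1,\dots,\omega_L$ be independent standard Gaussian vectors, called
levels. For an exponent $\cH(S,\omega)$ that is affine in $\omega$ define
\[
\Phi_L=\ln\sum_Se^{\cH},\qquad
\Phi_{l-1}=\frac1{m_l}\ln\E_{\omega_l}e^{m_l\Phi_l},\qquad A[\cH]=\Phi_0 .
\]
The density $e^{\cH-\Phi_L}\prod_le^{m_l(\Phi_l-\Phi_{l-1})}$ defines a joint law
of $(\omega,S)$. We denote its expectation by $\Et$ and the conditional
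expectation given $\omega_1,\dots,\omega_l$ by $\Et_l$. Thus $\Et_0=\Et$, and we
let $\Et_{L+1}$ be the identity. Differentiating the recursion at $x=0$ after
the change $\cH\to\cH+xO$ gives
\begin{equation}\label{eq:deriv}
\partial_x\Phi_l=\Et_lO,\qquad
\partial_x^2\Phi_l=\sum_{j=l+1}^{L+1}m_j\,\Et_l(\Et_jO-\Et_{j-1}O)^2 .
\end{equation}
The changes $\Delta_l$ of $\Phi_l$ under $\cH\to\cH+O$ obey
$\Delta_{l-1}=m_l^{-1}\ln\Et_{l-1}e^{m_l\Delta_l}$, with $\Delta_{L+1}=O$. Since
$m_l\ge m_1$, Jensen's inequality gives
\begin{equation}\label{eq:tilt}
A[\cH+O]-A[\cH]\ge m_1^{-1}\ln\Et e^{m_1O}\ge\Et O .
\end{equation}

Let $\mathcal C_j(S,S')$ be the covariance of the part of $\cH$ carried by the
first $j$ levels. Let $S^{(j)}$ be a conditionally independent copy of $S$ given
these levels. If the covariances depend on a parameter, Gaussian integration by
parts gives Guerra's identity~\cite{Guerra}
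\begin{equation}\label{eq:ibp}
\dot A=\frac12\Et\Big[\dot{\mathcal C}_L(S,S)
-w\sum_{j=1}^L\dot{\mathcal C}_j(S,S^{(j)})\Big].
\end{equation}
We use the overlaps and local magnetizations
\[
R_j=\frac1nS^TS^{(j)},\qquad M_j=\Et_jS,\qquad\hat q_j=\frac1nM_j^TM_j .
\]
Then $\Et R_j=\Et\hat q_j$ and $0\preceq\hat q_j\preceq\Et_j\hat q_{j+1}\preceq Q$,
with $\hat q_{L+1}=Q$. All overlaps have Frobenius norm at most $\rho\sqrt r$.

A path is a sequence $0=q_0\preceq q_1\preceq\dots\preceq q_L\preceq Q$. It
defines the field $h_q(X)=\beta\sum_l\langle X,y_l(q_l-q_{l-1})^{1/2}\rangle$,
where $y_l$ is a standard Gaussian $k\times r$ matrix at level $l$. For
$\phi:\cX\to\mathbb R$ set
\[
\cP_q[\phi]=A[\phi+h_q]+kc(q),\qquad
c(q)=\frac{\beta^2}4\Big(\|Q-q_L\|^2-\|q_L\|^2+w\sum_{j=1}^L\|q_j\|^2\Big).
\]
We always place the couplings $g_{ij}$ at level $1$. Interpolate from
independent copies of $h_q$ on the $b$ blocks to $H_n$. By \eqref{eq:ibp} the
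derivative is $nc(q)-\frac14\beta^2nw\sum_j\Et\|R_j-q_j\|^2\le nc(q)$. Since
$\cF_b[u]\le A[u+H_n]$, we obtain Guerra's bound
\begin{equation}\label{eq:guerra}
\cF_b\Big[\sum_{i=1}^b\phi_i(X_i)\Big]\le\sum_{i=1}^b\cP_q[\phi_i],
\end{equation}
where $X_1,\dots,X_b$ now denote the blocks. The functions $\phi_i$ may differ,
but the path is common to all blocks.

\subsection{Stationary fields and stability under addition of a block}
\label{sec:cavity}

The next statement is an approximate converse of \eqref{eq:guerra}. It will be
essential that the coupling $\phi$ between the old blocks and the new one is
arbitrary, and that the path does not depend on it.

\begin{proposition}\label{prop:cavity}
For every $\eta>0$ there are $L$ and $\Gamma$, depending only on
$\eta,\rho,\beta$, and functionals $\cF_b^*$, $b\ge0$, with the following
properties.

\textup{(i)} $\cF_b^*$ is monotone, commutes with the addition of constants, and
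satisfies $\cF_b\le\cF_b^*\le\cF_b+\eta nr$.

\textup{(ii)} For every $u:\cX^b\to\mathbb R$ there are a path $q$ and a
probability measure $\pi$ on $\cX^b$ such that, for all
$\phi:\cX^b\times\cX\to\mathbb R$,
\begin{equation}\label{eq:cavity}
\cF_{b+1}^*[u+\phi]\ge\cF_b^*[u]+\cP_q[\bar\phi]
-kr\Big(\eta+\frac\Gamma{\sqrt{b+1}}\Big),\qquad
\bar\phi(X)=\sum_S\pi(S)\phi(S,X).
\end{equation}
\end{proposition}

\emph{Proof.} We choose $L$ at the end. The letter $\Gamma$ denotes constants
depending only on $L,\rho,\beta$. For $b=0$ take $\cF_0^*[u]=u$ and $q=0$. Then
\eqref{eq:cavity} follows from (i) for one block and Jensen's inequality. From
now on $b\ge1$.

\emph{Step 1: variational fields.} Let $z_l$ be a standard Gaussian $n\times r$
matrix at level $l$. For $r\times r$ matrices $\lambda_1,\dots,\lambda_L$ put
\begin{gather*}
A_b(u,\lambda)=A\Big[u+H_n+\sum_l\langle S,z_l\lambda_l\rangle\Big],\qquad
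V(\lambda)=\kappa\sum_l\|\lambda_l-sI\|^2,\\
\cF_b^*[u]=\max_\lambda\{A_b(u,\lambda)-nV(\lambda)\},
\end{gather*}
with $\kappa=4\rho L^2$ and $s=L^{-2}$. The variable
$\max_S\langle S,z_l\lambda_l\rangle$ has mean at most
$n\sqrt{\rho r}\|\lambda_l\|$. As a function of $z_l$ it has squared Lipschitz
constant at most $n\rho\|\lambda_l\|^2$. Bound each field by this maximum and use
Gaussian concentration. With $\|\lambda\|^2=\sum_l\|\lambda_l\|^2$ we find
\[
0\le\frac{A_b(u,\lambda)-\cF_b[u]}n\le\frac{\beta^2\rho^2r}{4L}
+\sqrt{\rho rL}\,\|\lambda\|+\frac\rho2\|\lambda\|^2
\le\frac{Cr}L+\frac{V(\lambda)}2 ,
\]
where the lower bound is Jensen's inequality. Hence a maximizer $\lambda^*$
exists, $V(\lambda^*)\le Cr/L$, and (i) holds for large $L$.

The value $A_b$ depends on $\lambda_l$ only through $\lambda_l^T\lambda_l$. It is
nondecreasing in this matrix, because $\Phi_l$ is convex in the external field.
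Replace $\lambda_l$ by $(\lambda_l^T\lambda_l)^{1/2}$ and then raise all
eigenvalues below $s$ to $s$. This does not increase $V$. We may thus take
$\lambda_l^*$ symmetric, with $\lambda_l^*\succeq sI$.

In the system $(u,\lambda^*)$ let $q_j=\Et\hat q_j$, and let $\pi$ be the law of
$S$. The stationarity equations read
\begin{equation}\label{eq:stat}
\Et\,z_l^TS/n=\bar O_l,\qquad\bar O_l:=2\kappa(\lambda_l^*-sI).
\end{equation}

\emph{Step 2: interpolation.} Let $S'=(S,X)\in\cX^{b+1}$ and $n'=n+k$. With all
Gaussian terms independent, and with $z_l$ extended to $n'$ rows, define
\[
a_\tau(\lambda)=A\Big[u+\phi+\sqrt\tau H_{n'}(S')
+\sqrt{1-\tau}\big(H_n(S)+h_q(X)\big)+\sum_l\langle S',z_l\lambda_l\rangle\Big].
\]
From now on $R_j,M_j,\hat q_j$ refer to $S'$. Let $R_j^o$ and $R_j^c$ be the
overlaps of the old blocks and of the new block. We have
\[
n'\|R_j\|^2-n\|R_j^o\|^2-2k\langle q_j,R_j^c\rangle
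=k\Big(\|R_j^c-q_j\|^2-\|q_j\|^2-\frac{b+1}b\|R_j^c-R_j\|^2\Big).
\]
Equation \eqref{eq:ibp} therefore gives, for every $\lambda$,
\begin{equation}\label{eq:atau}
|\partial_\tau a_\tau|\le Ckr,\qquad
\partial_\tau a_\tau\ge kc(q)-Ck\sqrt r\;w\sum_j\Et\|R_j-q_j\| .
\end{equation}

Take $\tau=0$ and $\lambda=\lambda^*$. If $\phi$ is replaced by $\bar\phi$, the
system factorizes and $\Et(\phi-\bar\phi)=0$. By \eqref{eq:tilt}, restoring
$\phi$ does not lower $A$. Removing the fields $z_l$ from the new block does not
raise it. Hence
\begin{equation}\label{eq:a0}
a_0(\lambda^*)+kc(q)\ge A_b(u,\lambda^*)+\cP_q[\bar\phi].
\end{equation}
We also have $\cF_{b+1}^*[u+\phi]\ge a_1(\lambda^*)-n'V(\lambda^*)$. We may assume
that
\begin{equation}\label{eq:assume}
\cF_{b+1}^*[u+\phi]\le\cF_b^*[u]+\cP_q[\bar\phi],
\end{equation}
since otherwise there is nothing to prove. It then suffices to show that, at
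$\lambda=\lambda^*$ and for all $\tau$,
\begin{equation}\label{eq:goal}
w\sum_j\Et\|R_j-q_j\|^2\le\frac{Cr}L+\frac{\Gamma r}{b+1}.
\end{equation}
Indeed, \eqref{eq:atau}, \eqref{eq:a0} and \eqref{eq:goal} give \eqref{eq:cavity}
with $C/\sqrt L$ in place of $\eta$.

\emph{Step 3: stability of the maximum.} The first bound in \eqref{eq:atau},
together with \eqref{eq:a0} and \eqref{eq:assume}, shows that for all $\lambda$
and $\tau$
\[
a_\tau(\lambda)-n'V(\lambda)\le\cF_{b+1}^*[u+\phi]+Ckr
\le a_\tau(\lambda^*)-n'V(\lambda^*)+Ckr .
\]
Thus $\lambda^*$ remains almost maximal, however large $\phi$ is. Put
$O_l=z_l^TS'/n'$ and $\lambda=\lambda^*+\xi$. By \eqref{eq:tilt},
\[
\Et\exp\{m_1n'\langle\xi,O-\bar O\rangle\}\le\exp\{m_1n'\kappa\|\xi\|^2+Ckr\}.
\]
Average this over $\xi$ with $Lr^2$ independent centered Gaussian entries of
variance $(4m_1n'\kappa)^{-1}$. The result is
$\Et\exp\{m_1n'\|O-\bar O\|^2/(8\kappa)\}\le2^{Lr^2/2}e^{Ckr}$. Since $r\le k$,
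\begin{equation}\label{eq:O}
\Et\|O-\bar O\|^2\le\Gamma r/(b+1).
\end{equation}

Given the earlier levels, the density of $\omega_l$ is proportional to
$\exp(m_l\Phi_l-\|\omega_l\|^2/2)$. Integration by parts in $z_l$ and
\eqref{eq:deriv} give
\[
(\lambda_l^*)^{-1}\Et_{l-1}O_l
=\Et_{l-1}\Big[m_l\hat q_l+\sum_{j=l+1}^{L+1}m_j(\hat q_j-\hat q_{j-1})\Big]
=Q-w\sum_{j=l}^L\Et_{l-1}\hat q_j .
\]
So for $l<L$
\[
w\,\Et_{l-1}\hat q_l=\Et_{l-1}\big[(\lambda_{l+1}^*)^{-1}O_{l+1}
-(\lambda_l^*)^{-1}O_l\big].
\]
The same identity holds in the system of $b$ blocks. By \eqref{eq:stat} its
average there is $wq_l=(\lambda_{l+1}^*)^{-1}\bar O_{l+1}-(\lambda_l^*)^{-1}\bar O_l$.
Subtracting, and using \eqref{eq:O} and $\lambda_l^*\succeq sI$, we get
\begin{equation}\label{eq:qhat}
\Et\|\Et_{l-1}\hat q_l-q_l\|^2\le\Gamma r/(b+1),\qquad1\le l<L .
\end{equation}

\emph{Step 4: from magnetizations to overlaps.} The conditional density $p$ of
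$\omega_l$ satisfies
$\int p\,\nabla^2\ln p=-\int p\,\nabla\ln p\otimes\nabla\ln p\preceq0$. Hence
$m_l\Et_{l-1}\nabla_{z_l}^2\Phi_l\preceq I$. By \eqref{eq:deriv}, the Hessian of
$\Phi_l$ in the external field dominates $m_l\mathrm{Cov}_l(S')$, where
$\mathrm{Cov}_l$ is the covariance under $\Et_l$. Therefore
$\Et_{l-1}\mathrm{Cov}_l(S')\preceq(m_ls)^{-2}I$. Summing over the $r$ columns,
we obtain for $j<L$ an identity between $n'\times n'$ matrices,
\[
\Et_jS'S'^T=\Et_jM_{j+1}M_{j+1}^T+\Xi,\qquad0\preceq\Xi\preceq\Gamma rI .
\]
The left-hand side has trace at most $n'\rho r$. It follows that
\[
\Et\|R_j\|^2=\frac{\Et\|\Et_jS'S'^T\|^2}{n'^2}
\le\Et\|\hat q_{j+1}\|^2+\frac{\Gamma r^2}{n'}
\le\Et\|\Et_{j+1}\hat q_{j+2}\|^2+\frac{\Gamma r}{b+1}.
\]
Put $p_j=\Et R_j=\Et\hat q_j$. For $j\le L-3$ apply \eqref{eq:qhat} with $l=j+2$
and with $l=j$. This yields
\[
\Et\|R_j-q_j\|^2=\Et\|R_j\|^2-\|p_j\|^2+\|p_j-q_j\|^2
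\le\|p_{j+2}\|^2-\|p_j\|^2+\frac{\Gamma r}{b+1}.
\]
The sum over $j$ telescopes, and each of the last three levels contributes at
most $Cr$. This proves \eqref{eq:goal}. \hfill$\square$

\subsection{Hierarchy of spectral scales}

We now remove the bound on the spectrum. From here on $C$ depends only on
$\beta$.

\begin{proposition}\label{prop:blocks}
Let $Q\succeq0$ be a $\nu\times\nu$ matrix of trace $\nu$. Let $\Pi$ be a
nonzero, finitely supported measure on $k\times\nu$ matrices with $Q(X)=Q$, and
put
\[
f_B=\frac1{Bk\nu}\E\ln\int e^{H_{Bk}}\,d\Pi^{\otimes B}.
\]
For every $\gamma>0$ there is $B_0$, depending only on $\gamma$ and $\beta$, such
that $|f_B-f_{B'}|\le\gamma$ for all $B,B'\ge B_0$.
\end{proposition}

\emph{Proof. Step 1: bands.} Let $1/\theta\ge3$ be an integer, and let
$\Lambda\ge4$ be chosen below. We may assume that $Q$ is diagonal. Sort its
eigenvalues into the classes $[\theta\Lambda^i,\theta\Lambda^{i+1})$, $i\ge0$.
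For some residue modulo $1/\theta$, the classes whose index has this residue
carry total trace at most $\theta\nu$. Delete the corresponding columns, and
also the columns with eigenvalues below $\theta$. This changes each $f_B$ by at
most $C\theta$.

The deleted classes cut the remaining spectrum into nonempty bands
$j=1,\dots,p$, numbered from the largest eigenvalues down. Let band $j$ have
overlap matrix $Q_j$, rank $r_j$, trace $t_j$ and smallest eigenvalue
$\rho_j\ge\theta$. Then
\begin{equation}\label{eq:bands}
r_j\rho_j\le t_j,\qquad\|Q_j\|_\op\le\Lambda^{1/\theta}\rho_j,\qquad
r_j\|Q_i\|^2\le t_it_j\Lambda^{j-i}\quad(i>j).
\end{equation}
The last bound holds because $\|Q_i\|_\op\le\Lambda^{j-i}\rho_j$.

Let $\cX_j$ be a $\theta\sqrt{kt_j}$-net of
$\{X\in\mathbb R^{k\times r_j}:Q(X)=Q_j\}$, contained in that set, with
$|\cX_j|\le(3/\theta)^{kr_j}$. By \eqref{eq:lip}, rounding to these nets changes
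$f_B$ by at most $C\theta$. We may thus assume that $\Pi$ lives on
$\cX_1\times\dots\times\cX_p$. By continuity we may also assume that it charges
every point.

\emph{Step 2: successive averaging.} Write a configuration of $b$ blocks as
$(S^1,\dots,S^p)$ with $S^j\in\cX_j^b$, and let $n=bk$. Define
\[
Y_p=\ln\Pi^{\otimes b},\qquad
Y_{j-1}(S^{<j})=\ln\sum_{S^j}e^{H_n(S^j)+Y_j(S^{\le j})},
\]
so that $\E Y_0=n\nu f_b$. With $\alpha_j=\min(1,\Lambda/\rho_j)$ put
\[
T_ju=\frac1{\alpha_j}\E\ln\sum_{S^j}e^{\alpha_j(H_n(S^j)+u)}
\]
for nonrandom functions $u(S^{\le j})$. Let $\ell=\ln(6/\theta)$, and fix
$S^{<j}$. We pass from $\E Y_{j-1}$ to $T_j\E Y_j$ in two steps. Replacing $Y_j$
by $\E Y_j$ costs at most $\E\max_{S^j}|Y_j-\E Y_j|$. Inserting the exponent
$\alpha_j$ costs at most $(\alpha_j^{-1}-1)\ln|\cX_j^b|$. By \eqref{eq:conc} and
\eqref{eq:bands},
\[
|\E Y_{j-1}-T_j\E Y_j|\le\beta n\sqrt\ell\sum_{i>j}\sqrt{t_it_j}\,
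\Lambda^{(j-i)/2}+\frac{n\ell t_j}\Lambda .
\]
The sum over $j$ is at most $n\nu(2\beta\sqrt{\ell/\Lambda}+\ell/\Lambda)$. We
choose $\Lambda=\Lambda(\theta,\beta)$ to make it at most $\theta n\nu$.

The operator $T_j$ is $u\mapsto\alpha_j^{-1}\cF_b[\alpha_ju]$ for the set
$\sqrt{\alpha_j}\cX_j$. The overlap matrix of this set has operator norm at most
$\rho=\Lambda^{1+1/\theta}$, and $r_j/\alpha_j\le t_j/\theta$. Apply
Proposition~\ref{prop:cavity} with this $\rho$ and with $\eta=\theta^2$. Put
$T_j^*u=\alpha_j^{-1}\cF_b^*[\alpha_ju]$, and define
\[
u_{b,p}=u_{b,p}^*=\ln\Pi^{\otimes b},\qquad u_{b,j-1}=T_ju_{b,j},\qquad
u_{b,j-1}^*=T_j^*u_{b,j}^* .
\]
Both operators are monotone and commute with constants, so uniform errors add.
Hence
\begin{equation}\label{eq:ub}
|u_{b,0}-n\nu f_b|\le\theta n\nu,\qquad|u_{b,0}^*-u_{b,0}|\le\theta n\nu .
\end{equation}

\emph{Step 3: induction over the bands.} Call a function $\phi$ on
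$\cX_1\times\dots\times\cX_j$ a majorant at stage $j$ if
\[
u_{b',j}(X_1^{\le j},\dots,X_{b'}^{\le j})\le\sum_{i=1}^{b'}\phi(X_i^{\le j})
\]
for all $b'$ and all blocks $X_i$. The majorants form a convex set. Fix $b\ge0$
and put $e_b=\theta+\Gamma/(\theta\sqrt{b+1})$. We claim that for every $j$ and
every configuration $S^{\le j}$ of $b$ blocks there is a majorant
$\phi_j(S^{\le j};\cdot)$ such that, for all $X^{\le j}$,
\begin{equation}\label{eq:induction}
u_{b+1,j}^*(S^{\le j},X^{\le j})\ge u_{b,j}^*(S^{\le j})
+\phi_j(S^{\le j};X^{\le j})-ke_b\sum_{i>j}t_i .
\end{equation}

For $j=p$ take $\phi_p=\ln\Pi$. Suppose the claim holds for $j\ge1$, and fix
$S^{<j}$. Proposition~\ref{prop:cavity}(ii), applied to
$\alpha_ju_{b,j}^*(S^{<j},\cdot)$, provides $q$ and $\pi$. They do not depend on
$X^{<j}$. The function $\bar\phi=\sum_{S^j}\pi(S^j)\phi_j(S^{\le j};\cdot)$ is a
majorant at stage $j$. Set
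\[
\phi_{j-1}(S^{<j};X^{<j})=\alpha_j^{-1}\cP_q[\alpha_j\bar\phi(X^{<j},\cdot)].
\]
By \eqref{eq:guerra} this is a majorant at stage $j-1$. Applying $T_j^*$ to
\eqref{eq:induction} and using \eqref{eq:cavity} gives \eqref{eq:induction} for
$j-1$.

A majorant at stage $0$ is a number that is at least $u_{B',0}/B'$ for every
$B'$. Thus $u_{b+1,0}^*-u_{b,0}^*\ge u_{B',0}/B'-k\nu e_b$. Sum over $b<B$ and
use \eqref{eq:ub} and Step~1. For the original model we obtain
\[
f_B\ge f_{B'}-C\theta-\frac{2\Gamma}{\theta\sqrt B},
\]
where $\Gamma$ depends only on $\theta$ and $\beta$. Choose $\theta$ small and
then $B_0$ large. The roles of $B$ and $B'$ can be exchanged. \hfill$\square$

\subsection{Independence of the volume}

\emph{Proof of Theorem~\ref{thm:fixed}.} Let $0<\gamma\le1/16$ and
$k=\lceil\nu/\gamma^4\rceil$. Let $\Omega$ be the set of
$X\in\{\pm1\}^{k\times\nu}$ with $\|Q(X)-Q\|_1\le\gamma\nu$. Let $\Pi$ be the
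image, under the map \eqref{eq:correct}, of the restriction of $P^{\otimes k}$ to
$\Omega$. Put
\[
B=\lceil(1-\gamma)N/k\rceil,\qquad B'=\lfloor(1-\gamma)M/k\rfloor .
\]
We take $\varepsilon\le\gamma/2$ so small, in terms of $\gamma$ and $\beta$, that
$N/k,M/k\ge4/\gamma$, that $B,B'\ge B_0$, and that $\ln(2N^2+2)\le\gamma N$.

Fix $S$ with $\|Q(S)-Q\|_1\le\varepsilon\nu$. If $X$ consists of $k$ rows of $S$
sampled without replacement, the mean of $\|Q(X)-Q(S)\|_1^2$ is at most
$\nu\cdot\nu^2/k\le\gamma^4\nu^2$. So $X\notin\Omega$ with probability at most
$4\gamma^2$. Choose $\lfloor N/k\rfloor$ disjoint blocks of sites at random. With
probability at least $1/2$, at most $8\gamma^2N/k$ of them lie outside $\Omega$,
and then at least $B$ lie in $\Omega$. There are at most $2^{N\nu}$
configurations. Hence there are $N\nu+1$ fixed choices of blocks such that every
such $S$ has $B$ blocks in $\Omega$ for one of these choices.

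The partition function in $F_N(Q,\varepsilon)$ is therefore bounded by a sum of
at most $(N\nu+1)2^{N/k}$ identically distributed terms. In each term, $B$
specified blocks are restricted to $\Omega$ and the other sites are free. If
$\Pi=0$ all terms vanish and \eqref{eq:NM} is trivial. Otherwise
\eqref{eq:conc}, with $\Theta=\nu$, lets us keep a single term at a cost
$C\sqrt\gamma$ per spin. In this term we set the free rows to zero, apply
\eqref{eq:correct} to each block, and replace the normalization $\sqrt N$ by
$\sqrt{Bk}$. By \eqref{eq:lip} this also costs at most $C\sqrt\gamma$. Thus
\[
\E F_N(Q,\varepsilon)\le\frac{Bk}Nf_B+C\sqrt\gamma .
\]
On $M$ sites, any configuration whose first $B'$ blocks lie in $\Omega$ has
$\|Q(S)-Q\|_1\le5\gamma\nu$. The same modifications give
\[
\E F_M(Q,5\gamma)\ge\frac{B'k}Mf_{B'}-C\sqrt\gamma .
\]
We have $f_B\le f_{B'}+\gamma$ by Proposition~\ref{prop:blocks}. Also
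$f_{B'}\le\sqrt2\beta$ and $0\le Bk/N-B'k/M\le\gamma$. This proves \eqref{eq:NM}
for small $\gamma$. Sending one of the two sizes to infinity and using
\eqref{eq:pan} gives \eqref{eq:fixed}.

For the converse, let $d$ be the power of two with $\nu/2<d\le\nu$. Let
$s_1,\dots,s_d$ be the rows of a $d\times d$ Hadamard matrix, padded with ones to
length $\nu$, and let $P$ be uniform on them. Put $a=\min(\alpha/4,1)$ and
$Q=\sum_cp_cs_cs_c^T$, where $p_c=a/d$ for $c\ge2$ and $\sum_cp_c=1$. Since
$p_c\le1/(2N)$ for $c\ge2$, the frequency of $s_c$ among $N$ sites differs from
$p_c$ by at least $p_c$. Restricting to the first $d$ coordinates, we see that
$\|Q(S)-Q\|_1\ge a(d-1)\ge a\nu/4$ for every $S$ of positive weight. Hence
$F_N(Q,a/5)=-\infty$. But $\cP(Q)$ is finite, because
$\Psi_0\ge\langle\lambda,Q\rangle-\ln d$ in \eqref{eq:parisi}. \hfill$\square$

\section{Global homogeneity and its breakdown}
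\label{sec:global}

\subsection{Simultaneous self-averaging}

To free the overlap matrix we must control $e^{O(\nu^2)}$ constrained free
energies in the same sample. The bound \eqref{eq:conc} handles only $e^{o(N)}$ of
them. The symmetry between sites gains a logarithm.

\begin{proposition}\label{prop:self}
For every $\delta>0$ there are $c,N_0>0$, depending only on $\delta$ and $\beta$,
such that the following holds for $N\ge N_0$ and all $\nu$. Let $\mathcal W$ be a
family of at most $e^{cN\ln N}$ nonzero functions
$W:\{\pm1\}^{N\times\nu}\to[0,\infty)$, each invariant under permutations of the
rows. Put $Z_W=\sum_SW(S)e^{H_N(S)}$. Then
\[
\E\max_{W\in\mathcal W}|\ln Z_W-\E\ln Z_W|\le\delta N\nu .
\]
\end{proposition}

\emph{Proof.} Let $1/\theta$ and $\Lambda$ be large integers, and put
$r_0=\lceil c\ln N\rceil$. List the eigenvalues of $Q(S)$ in decreasing order,
adding zero columns to $S$ if necessary. For some $r=r_0\Lambda^i$ with
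$0\le i<1/\theta$, the eigenvalues with indices in $(r,\Lambda r]$ sum to at most
$\theta\nu$. Choose this $r$ and an eigenbasis as functions of $Q(S)$ only.

Write $S$ in this basis. Delete the columns with indices in $(r,\Lambda r]$, and
call the later columns $S^+$. Then $\|Q(S^+)\|^2\le\nu^2/(\Lambda r)$. In the
first $r$ columns, round each row to a fixed $\theta\sqrt\nu$-net $\mathcal L_r$
of the ball of radius $\sqrt\nu$ in $\mathbb R^r$, with
$|\mathcal L_r|\le(3/\theta)^r$. Call the result $v(S)\in\mathcal L_r^N$. By
\eqref{eq:lip},
\[
|H_N(S)-H_N(v(S))-H_N(S^+)|\le3\theta\|J\|_\op N\nu .
\]
Up to this error, $\ln Z_W$ equals $\ln\sum_ve^{H_N(v)+Y_W(v)}$, where
\[
Y_W(v)=\ln\sum_{S:\,v(S)=v}W(S)e^{H_N(S^+)}
\]
and vanishing terms are omitted. For each $r$ there are at most
$(3e/\theta)^{Nr}$ pairs $(W,v)$. By \eqref{eq:conc},
\[
\E\max_{W,v}|Y_W(v)-\E Y_W(v)|\le\frac{\beta N\nu}\theta
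\sqrt{\frac{\ln(18/\theta)}\Lambda}\le\theta N\nu
\]
for a suitable $\Lambda=\Lambda(\theta,\beta)$.

The maps $S\mapsto v(S)$ and $S\mapsto S^+$ commute with row permutations. So
$\E Y_W(v)$ is constant on each permutation orbit $o$ of $v$. The only remaining
randomness lies in the variables $Y(o)=\ln\sum_{v\in o}e^{H_N(v)}$, and these do
not depend on $W$. Choose $c$ so small that $|\mathcal L_r|\le\sqrt N$ for all
our $r$ and all large $N$. There are then at most $\theta^{-1}(N+1)^{\sqrt N}$
orbits, and \eqref{eq:conc} gives $\E\max_o|Y(o)-\E Y(o)|=o(N\nu)$.

Thus all the variables $\ln Z_W$ differ from nonrandom numbers by at most one
common random error, whose mean is at most $C\theta N\nu$. Take $\theta$ small.
\hfill$\square$

\subsection{Homogeneity below the threshold}

\emph{Proof of Theorem~\ref{thm:global}(a).} Fix $\delta\in(0,1)$, and take
$\varepsilon$ from Theorem~\ref{thm:fixed}. Let $\mathcal N\subset\mathcal Q_\nu$
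be an $\varepsilon\nu$-net in the trace norm, with
$|\mathcal N|\le(3/\varepsilon)^{\nu^2}=e^{o(N\ln N)}$. Consider those of the
variables $F_N(Q,\varepsilon)$ and $F_N(Q,2\delta)$, $Q\in\mathcal N$, that are
finite. Let $\Delta$ be the largest deviation of any of them from its mean.
Proposition~\ref{prop:self} gives $\E\Delta\le\delta$ for large $N$, uniformly in
$P$.

For every $K$-Lipschitz $G$, the second bound in \eqref{eq:fixed} gives
\begin{align*}
F_N(G)&\le\max_{Q\in\mathcal N}\{F_N(Q,\varepsilon)+G(Q)/\nu\}+K\varepsilon
+\frac\nu N\ln\frac3\varepsilon\\
&\le F_\infty(G)+\Delta+(2K+1)\delta+o(1).
\end{align*}
Conversely, given $Q'\in\mathcal Q_\nu$, choose $Q\in\mathcal N$ within
$\varepsilon\nu$ of it. Then
$\E F_N(Q,2\delta)\ge\E F_N(Q',\delta)\ge\cP(Q')-\delta$. Therefore
\[
F_N(G)\ge\cP(Q')+G(Q')/\nu-\Delta-(3K+1)\delta .
\]
Take the supremum over $Q'$. As $\delta$ was arbitrary, the claim follows.
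\hfill$\square$

\subsection{Inhomogeneity at the threshold}

\emph{Proof of Theorem~\ref{thm:global}(b).} We may assume $\varepsilon\le1$. All
limits below are for $N\to\infty$, uniformly in $\nu\ge\varepsilon\sqrt{N\ln N}$.
We use one consequence of the Hanson-Wright inequality~\cite{RV}. There is an
absolute $c_0\in(0,1)$ such that, for $y$ uniform on $\{\pm1\}^d$ and a fixed
subspace $E$ of dimension at most $d/4$,
\begin{equation}\label{eq:hw}
\mathbb P\{\mathrm{dist}(y,E)^2<d/2\}\le2e^{-2c_0d}.
\end{equation}
Put $r=\lceil10^6\ln N\rceil$ and $a=c_0\varepsilon^2/(2\cdot10^7)$. Let $n$ be
the power of two with $aN/2<n\le aN$, and set
\[
h=\Big\lfloor\frac\nu{2r}\Big\rfloor,\qquad d=\nu-hr,\qquad
\ell=\Big\lfloor\frac{c_0\varepsilon\sqrt{N\ln N}}r\Big\rfloor,\qquad
D=\Big\lceil\frac{2n}\ell\Big\rceil .
\]
For large $N$ we have $d\ge\nu/2$, $hr\ge\nu/3$, $\ell r\le c_0\nu$ and
$D+r^2\le d/4$.

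\emph{Step 1: the on-site interaction.} A message consists of a number in
$\{1,\dots,D\}$ and a list of $\ell$ vectors in $\{\pm1\}^r$. There are at most
$\nu2^{c_0\nu}$ messages. Give each an independent uniform codeword
$y\in\{\pm1\}^d$. An active state is a vector $(y,v,\dots,v)\in\{\pm1\}^\nu$,
where $y$ is the codeword of a message and $v$, repeated $h$ times, belongs to
the list of that message. Add $r^2$ independent uniform vectors of
$\{\pm1\}^\nu$, called passive states. Let $P$ be uniform on the set $\Sigma$ of
all these states, and put $\sigma=\nu^{-1}\ln|\Sigma|\le\ln2$. The random choices
are independent of $g$ and will be fixed in Step~4.

\emph{Step 2: a configuration adapted to the sample.} Let $v_1,\dots,v_n$ be the
rows of the matrix formed by $r$ columns of an $n\times n$ Hadamard matrix. For
$n<i\le2n$ put $v_i=\mathrm{sign}\sum_{j\le n}g_{ij}v_j$, coordinate by
coordinate. The $nr$ sums here are independent $N(0,n)$ variables. Cut
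$v_1,\dots,v_{2n}$ into $D$ consecutively numbered lists, padding the last with
copies of $v_{2n}$. We call these $D$ messages and their codewords used. In the
configuration $S^*$, site $i\le2n$ carries the codeword of its list and the
vector $v_i$. The other sites carry the passive states in cyclic order.

The couplings with $j\le n<i\le2n$ contribute to $H_N(S^*)$, through the last
$hr$ columns, the amount $(1+o(1))\beta hr\,n^{3/2}/\sqrt{\pi N}$ in probability.
These columns are independent of the other couplings. Given $g$, the used
codewords are independent and uniform, so the first $d$ columns are independent
of $g$. The remaining terms of $H_N(S^*)$ thus have second moment $O(N\nu^2)$.
With probability tending to one,
\begin{equation}\label{eq:gain}
H_N(S^*)\ge3cN\nu,\qquad c:=\beta a^{3/2}/60 .
\end{equation}

Let $Q^y$ and $Q^v$ be the diagonal blocks of $Q^*=Q(S^*)$ that belong to the
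first $d$ and the last $hr$ columns. Recall that
$\|Q(X)\|^2=N^{-2}\sum_{i,j}(X_i\cdot X_j)^2$. A fraction $O(r^{-2})$ of the pairs
of sites share a codeword or a passive state. The other pairs carry independent
uniform vectors in the first $d$ columns. Hence $\E\|Q^y\|^2=O(\nu^2/r^2)$, and
the same bound holds for the contribution of the passive sites to $Q^v$. The
contribution of the active sites to $Q^v$ has norm
$h\|N^{-1}\sum_{i\le2n}v_iv_i^T\|=(1+o(1))\,2hn\sqrt r/N$ in probability. So with
probability tending to one,
\begin{equation}\label{eq:spread}
\|Q^y\|+\|Q^v\|\le2a\nu/\sqrt r .
\end{equation}

Let $E_0\subset\mathbb R^d$ be spanned by the first $d$ coordinates of the
passive states. Let $E$ be spanned by $E_0$ and the used codewords. By
\eqref{eq:hw} and a union bound, with probability tending to one,
\begin{equation}\label{eq:far}
\begin{aligned}
&\mathrm{dist}(y,E_0)^2\ge d/2&&\text{for every codeword }y,\\
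&\mathrm{dist}(y,E)^2\ge d/2&&\text{for every unused codeword }y.
\end{aligned}
\end{equation}

\emph{Step 3: the infinite system near $Q^*$.} Fix a realization satisfying
\eqref{eq:spread} and \eqref{eq:far}, and let $0<\delta\le a/8$. Consider a system
of $M\ge\nu$ sites with its own disorder, and $S\in\Sigma^M$ with
$\|Q(S)-Q^*\|_1\le2\delta\nu$. The mean squared distance of the first $d$
coordinates of the rows from a subspace is a $1$-Lipschitz function of $Q(S)$. At
$Q^*$ it vanishes for $E$ and is at most $2ad$ for $E_0$. By \eqref{eq:far}, at
most $8\delta M$ rows of $S$ carry unused codewords, and at most $5aM$ rows are
not passive.

Set the rows with unused codewords to zero. The used messages provide at most
$2n\le N$ states. The number of resulting matrices is therefore at most
$(3r^2)^MN^{5aM}\le N^{6aM}$, and each arises from at most $2^{8\delta M\nu}$
configurations. Its overlap matrix is within $10\delta\nu$ of $Q^*$. Apply
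\eqref{eq:correct} to the two groups of columns, to make their overlap matrices
exactly $Q^y$ and $Q^v$. By \eqref{eq:lip}, these modifications change $H_M$ by
at most $C\sqrt\delta\,\|J\|_\op M\nu$. Now \eqref{eq:conc} and \eqref{eq:spread}
give
\begin{align*}
\E F_M(Q^*,2\delta)+\sigma&\le\frac{6a\ln N}\nu+C\sqrt\delta
+\beta\sqrt{7a\ln N}\;\frac{2a}{\sqrt r}\\
&\le o(1)+C\sqrt\delta+0.006\,\beta a^{3/2}\le c ,
\end{align*}
for a small $\delta=\delta(a,\beta)$ and all large $N$. By \eqref{eq:panlow},
$\cP(Q)\le-\sigma+c$ whenever $\|Q-Q^*\|_1\le\delta\nu$.

\emph{Step 4: the collective interaction.} Fix the codewords and the passive
states so that \eqref{eq:gain}--\eqref{eq:far} hold with probability $1-o(1)$ over
$g$. Let $\mathcal K$ be the finite, nonrandom set of all matrices $Q^*$ that
occur on this event. Define
\[
G(Q)=-K\min\Big\{\delta\nu,\ \min_{Q^*\in\mathcal K}\|Q-Q^*\|_1\Big\},\qquad
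K=\frac{\sqrt2\beta+1}\delta .
\]
This function is $K$-Lipschitz. By \eqref{eq:panlow} and \eqref{eq:lip},
$\cP\le\sqrt2\beta$ everywhere. Together with Step~3 this gives
$F_\infty(G)\le-\sigma+c$. On the event above, the single term $S^*$ gives
$F_N(G)\ge-\sigma+3c$. Off that event, $F_N(G)\ge-\|J\|_\op-K\delta$, and
$\E\|J\|_\op^2\le C$. Hence $\E F_N(G)\ge-\sigma+2c$ for large $N$.
\hfill$\square$

\subsection{Physical interpretation of the two thresholds}

The two thresholds have different origins. The scale $\nu\sim N$ is set by
sampling. A block of sites reproduces the overlap matrix of the whole system
once it has many more sites than there are replicas. Beyond this scale a finite
sample may be unable to realize overlaps that an infinite one can.

The scale $\nu\sim\sqrt{N\ln N}$ is set by memory. At macroscopic resolution the
overlap matrix carries of order $\nu^2$ bits. Fitting $r$ collective modes to a
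particular sample takes of order $Nr$ bits. For $r\ll\ln N$ such fitting gains
nothing, because many sites share each value of these modes and permutation
symmetry makes their energy self-averaging. The first useful choice is thus
$r\sim\ln N$, which requires $\nu^2\sim N\ln N$. At that point the order
parameter can remember the disorder, and the finite sample gains weight that the
infinite system cannot reproduce.

\section{Conclusions}

We determined how far the phase space of the SK model can be replicated without
loss of thermodynamic homogeneity. For arbitrary on-site interactions combined
with trace-norm Lipschitz functions of the overlap matrix, the hierarchical
solution is uniformly exact if and only if $\nu=o(\sqrt{N\ln N})$. For overlaps
prescribed independently of the disorder it gives the averaged free energy, in
the sense of \eqref{eq:fixed}, in the optimal range $\nu=o(N)$. Both results rest
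on Proposition~\ref{prop:blocks}, by which the number of identical blocks needed
to reach the thermodynamic limit does not depend on what the blocks contain.

Our example of inhomogeneity uses a special measure $P$ and a nonlinear $G$. We
have not determined the threshold for narrower classes, such as purely on-site
interactions or the bilinear couplings $\mu^{ab}$ alone. For them
Theorem~\ref{thm:global} gives homogeneity when $\nu=o(\sqrt{N\ln N})$.
Theorem~\ref{thm:fixed} gives the one-sided bound $\E F_N(G)\ge F_\infty(G)-o(1)$
for all $\nu=o(N)$ and all nonrandom $K$-Lipschitz $G$. Whether the opposite
bound holds for $G=0$ in the whole of this range remains open.

\begin{thebibliography}{99}
\bibitem{SK} D. Sherrington and S. Kirkpatrick, Phys. Rev. Lett. {\bf 35}, 1792
(1975).
\bibitem{Parisi} G. Parisi, J. Phys. A {\bf 13}, L115 (1980).
\bibitem{Guerra} F. Guerra, Commun. Math. Phys. {\bf 233}, 1 (2003).
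\bibitem{Talagrand} M. Talagrand, Ann. of Math. {\bf 163}, 221 (2006).
\bibitem{FPV} S. Franz, G. Parisi, and M. A. Virasoro, J. Phys. I (France)
{\bf 2}, 1869 (1992).
\bibitem{Janis} V. Jani\v{s}, \textit{Stability of solutions of the
Sherrington-Kirkpatrick model with respect to replications of the phase space},
Phys. Rev. B {\bf 71}, 214403 (2005).
\bibitem{Panchenko} D. Panchenko, \textit{Free energy in the mixed $p$-spin
models with vector spins}, Ann. Probab. {\bf 46}, 865 (2018); arXiv:1512.04441.
\bibitem{AL} P. M. Aronow and P. Lopatto, \textit{Quantitative Parisi formulas
and fluctuations in the Sherrington-Kirkpatrick model}, arXiv:2609.09103.
\bibitem{Ho} F.-H. Ho, \textit{Convergence of the free energy of vector spin
glasses with non-convex interactions}, arXiv:2609.39307.
\bibitem{BKR} J. Barbier, J. Ko, and A. A. Rahman, \textit{A multiscale cavity
method for sublinear-rank symmetric matrix factorization}, arXiv:2403.07189.
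\bibitem{ASS} M. Aizenman, R. Sims, and S. L. Starr, Phys. Rev. B {\bf 68},
214403 (2003).
\bibitem{Mourrat} J.-C. Mourrat, Probab. Math. Phys. {\bf 2}, 281 (2021).
\bibitem{Eldan} R. Eldan, Probab. Theory Relat. Fields {\bf 176}, 737 (2020).
\bibitem{PS} R. T. Powers and E. St{\o}rmer, Commun. Math. Phys. {\bf 16}, 1
(1970).
\bibitem{RV} M. Rudelson and R. Vershynin, Electron. Commun. Probab. {\bf 18},
no.~82 (2013).
\end{thebibliography}
\end{document}
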